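\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algrule}{\par\noindent\rule{\columnwidth}{1pt}\par}

\begin{document}

\title{Tight Guarantees for Dynamic Provisioning of Identical Servers: Pooled Credit and Bounded Workload Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data center saves energy by switching off idle servers, but pays for every restart. We study this trade-off in continuous time for identical servers of constant power, when the workload is known exactly over a fraction $\alpha<1$ of the critical window. The known competitive ratios are $2-\alpha$ for deterministic algorithms and $e/(e-1+\alpha)$ for randomized ones. We improve both guarantees. First, we give a deterministic algorithm that is $(2-\alpha)$-competitive and whose ratio on every workload of mean $\bar a$ is also at most $e/(e-1+\alpha)+(1-\alpha)/\bar a$. Its full guarantee is a weighted sum of the offline costs of the workload levels, and is the smallest deterministic guarantee of that form. If the load never falls below two jobs, a variant attains $e/(e-1+\alpha)$ exactly, so \emph{randomization does not improve the ratio on this class}. We also find the optimal deterministic ratio for every known range of loads. Second, if the load is known to grow by at most a factor $1/\rho$ within a critical window, the optimal randomized ratio, allowing a one-time start-up term, is $e/(e-(1-\alpha)(1-\rho))$. A deterministic algorithm meets this bound up to the energy of one extra server. Our lower bounds hold under every job-dispatching strategy.
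\end{abstract}

\section{Introduction}

An idle server draws a substantial part of its peak power \cite{barroso}. Dynamic provisioning avoids this waste by adjusting the number of running servers to the load. Restarting a server is costly, so switching it off pays only if it stays off longer than a certain \emph{critical window}. The operator must decide with limited knowledge of the future.

One line of work treats general convex operating costs. Lin \emph{et al.} \cite{lin} give a $3$-competitive algorithm. For integer numbers of servers, Albers and Quedenfeld \cite{aq18} show that the optimal deterministic and randomized ratios are $3$ and $2$. They also obtain the optimal deterministic ratio $2d$ for $d$ types of constant-power servers \cite{aq21}.

Another line treats identical servers of constant power, which is our setting. Lu and Chen \cite{luchen} (see also \cite{lca}) assume that the load is known over a fraction $\alpha$ of the critical window. They dispatch each job to the most recently emptied server, and let every server solve its own ski-rental problem \cite{karlin88,karlin94}. Their deterministic algorithm \textbf{A1} has ratio $2-\alpha$, and their randomized algorithm \textbf{A3} has ratio
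\[
c_\alpha\triangleq\frac{e}{e-1+\alpha}.
\]
They prove both ratios optimal under their dispatching strategy, and ask what unrestricted algorithms can achieve. Tu \emph{et al.} \cite{tu} extend the deterministic ratio to convex power models with varying prices, and show that it is best possible there. The ratio $2$ without look-ahead also appears in \cite{ren}.

The worst cases behind these ratios are special. They involve a single server, and a load that repeatedly vanishes and returns. This raises two questions.
\begin{itemize}
\item How much does a deterministic algorithm lose against a randomized one when many servers are in use?
\item What is the best ratio when the load cannot grow arbitrarily fast?
\end{itemize}

We answer both in the continuous-time model of \cite{luchen}, with exact look-ahead. Our contributions are as follows.
\begin{itemize}
\item We design a deterministic algorithm \textbf{B1} in which the servers share one credit counter. On every workload with mean $\bar a>0$, its ratio is at most
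\[
\min\left\{2-\alpha,\ c_\alpha+\frac{1-\alpha}{\bar a}\right\}.
\]
Its full guarantee is a weighted sum of the offline costs of the workload levels. No deterministic algorithm has a smaller guarantee of this form (Theorem~\ref{thm:det}).
\item If the load is always at least two, a variant of \textbf{B1} has ratio exactly $c_\alpha$. This is optimal on that class even among randomized algorithms. We also determine the optimal deterministic ratio for loads in any known range $[n,m]$ (Corollary~\ref{cor:range}).
\item If the load is known to grow by at most a factor $1/\rho$ within a critical window, the optimal randomized ratio, allowing a one-time start-up term, is
\[
c_{\alpha,\rho}\triangleq\frac{e}{e-(1-\alpha)(1-\rho)}<c_\alpha .
\]
Decreases of the load are unrestricted. A deterministic algorithm meets the same bound up to the energy of one extra server (Theorem~\ref{thm:growth}).
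\end{itemize}

Two related facts are known for one-shot ski rental without look-ahead. Staggering the decisions of many identical skiers approaches the ratio $e/(e-1)$ \cite[Sec.~3.1]{wang}, and a residual rent lowers the optimal ratio \cite{lotker}. Section~\ref{ssec:compare} explains how our results relate to them.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:offline} recalls the offline optimum. Section~\ref{sec:det} treats deterministic algorithms, and Section~\ref{sec:growth} treats bounded growth. Section~\ref{sec:discuss} discusses slotted time and related algorithms, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

\subsection{Settings and Models}

Servers are identical, and each serves one job at a time. A running server costs $P>0$ per unit time. Switching a server on and later off costs $\beta=\beta_{on}+\beta_{off}>0$. The critical window has length $\Delta=\beta/P$.

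A \emph{workload} $a(t)$ is the number of jobs at time $t\in[0,T)$. It is a right-continuous function with non-negative integer values and finitely many jumps. We set it to zero outside $[0,T)$. Its mean is $\bar a=\frac1T\int a$, and its \emph{peak} is $\max_t a(t)$. Our algorithms allow jumps of any size. Our lower bounds use only unit jumps inside $(0,T)$, as required in \cite{luchen}.

A \emph{schedule} $x(t)$ is a function of the same kind, and gives the number of running servers. Let $U(x)$ be the total size of its upward jumps, including the one at time $0$.

\subsection{Objective and Competitive Ratio}

The server cost problem is
\begin{align*}
\min\quad&\cost(x)\triangleq P\int x(t)\,dt+\beta\,U(x)\\
\text{s.t.}\quad&x(t)\ge a(t)\quad\text{for all }t .
\end{align*}
Its optimal value is $\OPT$.

An online algorithm chooses $x(t)$ from the workload up to time $t+\alpha\Delta$. We assume $0\le\alpha<1$, since $\alpha=1$ already permits the offline optimum \cite{luchen}. For a randomized algorithm, the workload is fixed independently of the random choices.

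An algorithm is \emph{$c$-competitive} on a class of workloads if $\E\,\cost\le c\cdot\OPT+K$ throughout the class. Here $K$ may depend on the peak, but not otherwise on the workload or on $T$. The algorithm is \emph{strictly} $c$-competitive if $K=0$.

\textbf{Remarks}: (i) We start and end with all servers off, as in \cite{aq21}. In \cite{luchen}, starting the servers for the initial load and stopping those for the final load is free. The two conventions differ by the same constant for every schedule, and agree when the data center starts and ends empty. (ii) Any feasible schedule can be run without job migration, since an idle server is available whenever one must be switched off. In particular, one may keep the last-empty-server-first dispatching of \cite{luchen}. (iii) Cutting a schedule off at time $T$ does not increase its cost. We therefore let schedules run past $T$ when proving upper bounds.

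From now on we choose units so that $P=\beta=\Delta=1$, and write
\[
b=1-\alpha,\qquad \gamma=c_\alpha-1=\frac{b}{e-b}.
\]

\section{Structure of the Offline Optimum}\label{sec:offline}

The offline problem splits into one problem per \emph{level} of the workload \cite{luchen,tu}. We need this fact in the following form. Define
\[
h(t)=\max_{s\in[t,t+\alpha]}a(s),\qquad
N(t)=\max_{s\in[t-b,t]}h(s).
\]
Thus $h(t)$ is the highest load in the look-ahead window, and $N(t)$ is the highest load in $[t-b,t+\alpha]$. Both are right-continuous step functions on the real line. For $i\ge1$, let $C_i$ be the optimal cost of the workload that equals one when $a(t)\ge i$ and zero otherwise. We write $|S|$ for the total length of a set $S$ of times.

\begin{lem}\label{lem:offline}
We have $C_i=|\{t:N(t)\ge i\}|$ and $\OPT=\sum_iC_i=\int N$. More generally, if $G(k)=w_1+\dots+w_k$ and $G(0)=0$, then
\begin{equation}\label{eq:levels}
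\sum_i w_iC_i=\int_{-\infty}^{\infty}G(N(t))\,dt .
\end{equation}
Moreover, $C_1\le T+1$ and $\OPT\ge\bar a\,(T+1)$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{apx:offline}.
\end{IEEEproof}

The guarantee of \textbf{A1} puts weight $2-\alpha$ on every level, and that of \textbf{A3} puts weight $c_\alpha$ on every level. By \eqref{eq:levels}, any such guarantee can be read as a budget of $G(N(t))$ per unit time. We next find the smallest budget on which a deterministic algorithm can operate.

\section{Deterministic Online Provisioning}\label{sec:det}

\subsection{Intuition and the Budget Rates}

Let $\alpha=0$, and suppose $k$ servers become empty together. For one unit of time we receive a budget at some rate $k+z$. When $j$ servers are off, we spend $k-j$ per unit time and save $z+j$. We can therefore pay for one more restart after a time $1/(z+j)$. All servers must be off when the budget stops, which requires $\sum_{j<k}1/(z+j)\le1$.

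Look-ahead gives the savings a head start. For $k\ge1$, let $z_k$ be the solution $z>0$, with $\alpha z/b<k$, of
\begin{equation}\label{eq:z}
\int_{\alpha z/b}^{k}\frac{dv}{z+\lfloor v\rfloor}=1 .
\end{equation}
Define
\[
R_0=0,\quad R_k=k+z_k,\quad
\sigma_\alpha=\sup_{k\ge1}\,(R_k-c_\alpha k).
\]

\begin{lem}\label{lem:R}
The solution $z_k$ exists and is unique. Furthermore:
\begin{enumerate}
\item $R_1=2-\alpha$, and $R_k<(2-\alpha)k$ for $k\ge2$;
\item $R_k-R_{k-1}\ge1$ for $k\ge1$;
\item $0\le R_k-c_\alpha k\le(e-1)\gamma\le1-\alpha$;
\item $R_k-c_\alpha k\to(e-1)\gamma/2$ as $k\to\infty$, and $\sigma_0=1/2$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{apx:R}.
\end{IEEEproof}

For $\alpha=0$ and $k=1,2,5,10$, the values of $R_k/k$ are about $2$, $1.809$, $1.678$ and $1.631$. Their limit is $c_0\approx1.582$.

\subsection{A Lower Bound for All Algorithms}

All our lower bounds follow from the next statement. It assumes nothing about how jobs are dispatched, and allows the algorithm to know $T$.

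\begin{prop}\label{prop:lower}
Fix integers $0\le n<k$ and a function $G:\{n,\dots,k\}\to[0,\infty)$ with $G(n)<k$. Suppose an online algorithm satisfies
\[
\E\,\cost\le\int_0^TG(N(t))\,dt+K
\]
for a constant $K$, for all $T$, and for all workloads with $n\le a(t)\le k$ on $[0,T)$ and unit jumps inside $(0,T)$. Then:
\begin{enumerate}
\item $G(k)\ge k+\gamma\,(k-G(n))$;
\item if the algorithm is deterministic, $G(k)\ge q+R_{k-q}$, where $q=\lfloor G(n)\rfloor$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{apx:lower}.
\end{IEEEproof}

\subsection{The Pooled-Credit Algorithm}

The rate $R_k$ was chosen for $k$ servers that empty together. A general workload may return partially, at many heights, and may block a planned switch-off. We show that none of this calls for a larger budget.

The algorithm keeps a target $y\ge h$, a reference height $k$, and a credit $V$. The credit is measured in switch-offs. It is reset when the target is forced up, and is frozen while the target equals $h$.

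\algrule
\noindent\textbf{Pooled-Credit Online Algorithm B1:}

\noindent\textbf{Updating the target}: start with $y=k=V=0$. At each time $t\ge-\alpha$, apply the following rules in order.
\begin{itemize}
\item If $h(t)>y$, set $y=k=h(t)$ and $V=\alpha z_k/b$.
\item As long as $y>h(t)$ and $V\ge k-y+1$, decrease $y$ by one.
\item If still $y>h(t)$, let $V$ grow at rate $(R_k-y)/b$. Otherwise hold $V$ fixed.
\end{itemize}
\noindent\textbf{Operating the servers}: at time $t$, run
\[
x(t)=\min_{s\in[t-\alpha,t]}y(s)
\]
servers.
\algrule

The values of $y$ on $[-\alpha,0]$ can be computed at time $0$. The algorithm needs neither $T$ nor a bound on the load. On workloads with peak one it coincides with \textbf{A1}.

\begin{thm}\label{thm:det}
On every workload, \textbf{B1} is feasible and
\begin{align}
\cost&\le\sum_{i\ge1}(R_i-R_{i-1})\,C_i\label{eq:main}\\
&\le\min\bigl\{(2-\alpha)\OPT,\ c_\alpha\OPT+\sigma_\alpha C_1\bigr\}.\label{eq:main2}
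\end{align}
Conversely, suppose a deterministic online algorithm satisfies $\cost\le\sum_iw_iC_i+K$ on all workloads, where the weights $w_i\ge0$ are fixed and $K$ depends only on the peak. Then $w_1+\dots+w_k\ge R_k$ for every $k$. Hence $\sum_iw_iC_i$ is at least the right side of \eqref{eq:main} on every workload.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{apx:det}.
\end{IEEEproof}

\textbf{Remarks}: (i) By Lemmas~\ref{lem:offline} and~\ref{lem:R}, the ratio of \textbf{B1} is at most $c_\alpha+(1-\alpha)/\bar a$. (ii) The bound \eqref{eq:main} is strictly below $(2-\alpha)\OPT$ whenever the peak is at least two. This compares guarantees: on a particular workload, \textbf{A1} may cost less than \textbf{B1}. (iii) The converse shows that $\sigma_\alpha$ cannot be reduced in \eqref{eq:main2}. Without look-ahead, the price of determinism is thus exactly half the offline cost of the first level, however large the data center is.

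\subsection{Workloads in a Known Range}

Let \textbf{B1}$(q)$ keep $q$ servers on throughout $[0,T)$, and run \textbf{B1} on the remaining load $(a-q)^+$.

\begin{cor}\label{cor:range}
\begin{enumerate}
\item On workloads with $a(t)\ge2$ on $[0,T)$, \textbf{B1}$(2)$ is strictly $c_\alpha$-competitive. No randomized algorithm has a smaller ratio on this class. For $\alpha=0$, the same holds for $a(t)\ge1$ and \textbf{B1}$(1)$.
\item Let $1\le n\le m$ be integers. On workloads with $n\le a(t)\le m$ on $[0,T)$, the optimal deterministic ratio is
\begin{equation}\label{eq:range}
\min_{n\le q\le m}\ \max_{n\le k\le m}\ \frac{q+R_{(k-q)^+}}{k},
\end{equation}
where $q$ and $k$ are integers. It is attained strictly by \textbf{B1}$(q)$ for a minimizing $q$. For the range $[0,m]$, the optimal deterministic ratio is $2-\alpha$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{apx:range}.
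\end{IEEEproof}

The floor of two jobs cannot be lowered to one for all $\alpha$. For $n=1$ and $m=2$, \eqref{eq:range} equals $(3-\alpha)/2$, which exceeds $c_\alpha$ when $3-e<\alpha<1$.

\section{Online Provisioning under Bounded Workload Growth}\label{sec:growth}

Fix $0<\rho<1$. A workload has \emph{$\rho$-bounded growth} if
\[
a(t)\le a(s)/\rho\quad\text{whenever }0\le s\le t<T,\ t-s\le\Delta .
\]
Such a workload may fall arbitrarily fast, and may have an arbitrarily large peak-to-mean ratio. We assume that $\rho$ is known.

Our algorithm mixes two schedules with opposite weaknesses. Algorithm \textbf{A3} pays for busy time exactly once, and overpays only for idle periods and restarts. The second schedule follows $\mu(t)/\rho$, where
\[
\mu(t)=\min\{a(s):\max(0,t-1)\le s\le t\}
\]
on $[0,T)$ and $\mu=0$ elsewhere. It overpays for busy time, but apart from its start-up, its whole cost can be charged to busy time.

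\algrule
\noindent\textbf{Growth-Aware Online Algorithm B2:}

\noindent Let $p=\rho b/(e-b+\rho b)$. Choose one of two modes at time $0$.
\begin{itemize}
\item With probability $p$, draw $\omega$ uniformly from $[0,1)$, and run $\lfloor\mu(t)/\rho+\omega\rfloor$ servers.
\item Otherwise, draw $\theta\in[0,b]$ with
\[
\Pr(\theta\le u)=\frac{e^{u/b}-b}{e-b},\qquad0\le u\le b .
\]
Use one server per level, switched on when needed. When a level has been empty for time $\theta$, switch its server off unless the load reaches that level in the look-ahead window.
\end{itemize}
\algrule

The second mode is the rule of \textbf{A3}, with one waiting time shared by all levels.\footnote{The density is the one in \cite{luchen}. The atom at zero is $\alpha/(e-1+\alpha)$, which makes the total mass one.} To remove the randomness, we track the mean of \textbf{B2} lazily, in the spirit of \cite{lin}.

\algrule
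\noindent\textbf{Growth-Aware Online Algorithm B3:}

\noindent Compute the expected number $X(t)$ of servers that \textbf{B2} runs at time $t$. Start from $x=0$.
\begin{itemize}
\item If $X(t)\ge x+1$, set $x=\lfloor X(t)\rfloor$.
\item If $X(t)\le x-1$, set $x=\lceil X(t)\rceil$.
\end{itemize}
\algrule

\begin{thm}\label{thm:growth}
On every workload with $\rho$-bounded growth, \textbf{B2} and \textbf{B3} are feasible. In the original units,
\begin{align*}
\E\,\cost(\mathbf{B2})&\le c_{\alpha,\rho}\,\OPT+\beta a(0),\\
\cost(\mathbf{B3})&\le c_{\alpha,\rho}\,\OPT+\beta a(0)+PT .
\end{align*}
No randomized online algorithm is $c$-competitive on this class for any $c<c_{\alpha,\rho}$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{apx:growth}.
\end{IEEEproof}

\textbf{Remarks}: (i) We have $c_{\alpha,\rho}=c_{\alpha'}$ for $\alpha'=\alpha+\rho(1-\alpha)$. A growth bound is therefore worth exactly as much as seeing a fraction $\rho$ of the unseen part of the critical window. (ii) Without look-ahead, the ratio $1.582$ falls to about $1.225$ if the load at most doubles within a critical window. It falls to about $1.079$ if the load grows by at most $25\%$. (iii) Loads in $[n,m]$ with $1\le n<m$ have $(n/m)$-bounded growth. The proof shows that $c_{\alpha,n/m}$ is also the optimal randomized ratio on this smaller class.

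\section{Discussion}\label{sec:discuss}

\subsection{Adapting the Algorithms to Slotted Time}

Suppose the load, rounded up to an integer, is constant on slots of length $\tau$. At the start of a slot, the loads of that slot and of the next $w$ slots are known. Put $\alpha=w\tau/\Delta$ and assume $\alpha<1$.

Each of our algorithms can then be simulated to the end of the current slot. We run the smallest number of servers that it uses during the slot. This is feasible, and increases neither the energy nor the number of restarts. The offline optimum is unchanged, because the optimal schedule in Appendix~\ref{apx:offline} switches only when the load changes. Thus every upper bound above carries over, with its hypothesis imposed on the rounded load. We claim the lower bounds only in continuous time.

\subsection{Comparison with Related Algorithms}\label{ssec:compare}

For several skiers with one common stopping day, deterministic staggered purchases have a ratio that tends to $e/(e-1)$; see Wang \emph{et al.} \cite[Sec.~3.1]{wang} and the earlier work cited there. That problem corresponds to a single drop of the load with $\alpha=0$. The new content of Theorem~\ref{thm:det} is that arbitrary workloads, with look-ahead, need no more budget than simultaneous drops, and that one algorithm is optimal for all heights at once.

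The lazy rounding in \textbf{B3} is a standard device. Applied to \textbf{A3}, it already gives the deterministic bound $c_\alpha\OPT+PT$. That bound does not imply the ratio $2-\alpha$, and its extra term does not vanish as $\alpha\to1$. Algorithm \textbf{B1} has neither defect, and its extra term is the smallest possible.

Lotker \emph{et al.} \cite{lotker} obtain the ratio $e/(e-1+\rho)$ for ski rental in which a fraction $\rho$ of the rent is still paid after buying. This corresponds to one drop to a fixed floor with $\alpha=0$. Theorem~\ref{thm:growth} requires no fixed floor or ceiling, and includes look-ahead.

\section{Concluding Remarks}\label{sec:conclusion}

For identical constant-power servers with exact look-ahead, the gap between $2-\alpha$ and $e/(e-1+\alpha)$ costs at most a fraction of one server, and we have determined that fraction. A known limit on workload growth lowers the optimal randomized ratio in the same way as a longer look-ahead window.

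Two questions remain open. Under bounded growth, we have not found the smallest extra term that a deterministic algorithm must pay. We also do not know the optimal ratios when the look-ahead window contains errors.

\appendix

\subsection{Proof of Lemma~\ref{lem:offline}}\label{apx:offline}

\begin{IEEEproof}
Let $A_i=\{t:a(t)\ge i\}$. A \emph{gap} of level $i$ is an interval between two consecutive components of $A_i$. The cost of a schedule $x$ is the sum of the costs of its levels $\mathbf 1[x\ge i]$.

If $A_i$ is non-empty, level $i$ pays $1$ for its first start and $|A_i|$ for its busy time. In a gap of length $g$, it either stays on or restarts, and so pays at least $\min(g,1)$. Staying on in exactly the gaps of length at most one attains these bounds. Hence
\begin{equation}\label{eq:Ci}
C_i=|A_i|+1+\sum_{\text{gaps}}\min(g,1).
\end{equation}
These optimal on-sets are nested. Indeed, a point in a gap of level $i+1$ lies in $A_i$, or in a gap of level $i$ that is no longer. They therefore form a schedule, and $\OPT=\sum_iC_i$.

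The set $\{N\ge i\}$ is obtained by extending each component of $A_i$ by $\alpha$ to the left and by $b$ to the right. Since $\alpha+b=1$, its length is \eqref{eq:Ci}. This gives $\OPT=\int N$, \eqref{eq:levels}, and $C_1\le T+1$. Finally, \eqref{eq:Ci} gives $\OPT\ge\int a+\max_ta(t)\ge\bar a(T+1)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:R}}\label{apx:R}

\begin{IEEEproof}
Let $F_k(z)$ be the integral in \eqref{eq:z}, taken as zero when $\alpha z/b\ge k$. It is continuous, and strictly decreasing while positive. It tends to infinity as $z\to0$, and to zero as $z\to\infty$. So $z_k$ exists and is unique.

We have $F_1(b)=1$, so $R_1=2-\alpha$. For $k\ge2$, the integral $F_k(bk)$ runs over an interval of length $bk$. Its integrand is at most $1/(bk)$, and is smaller near $v=k$. Hence $z_k<bk$, which proves part 1. Since $F_{k+1}(z_k)>1$, we have $z_{k+1}>z_k$, which proves part 2.

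For the rest, write $z=z_k$, $R=R_k$, $w=z/b$ and $\kappa=ew-R$. Then $z=\gamma(k+\kappa)$, so
\[
R-c_\alpha k=\gamma\kappa .
\]
As $v$ runs over the interval in \eqref{eq:z}, $z+v$ runs from $w$ to $R$.

From $\lfloor v\rfloor\le v$ we get $1\ge\ln(R/w)$, so $\kappa\ge0$. If $w\le1$, then $\kappa\le e-1$ because $R\ge1$. If $w>1$, then $\lfloor v\rfloor\ge v-1$ gives $1\le\ln\frac{R-1}{w-1}$, and again $\kappa\le e-1$. Also $(e-1)\gamma\le b$. This proves part 3.

Now let $k\to\infty$. Then $w\to\infty$ and $R=ew+O(1)$. With $\{v\}=v-\lfloor v\rfloor$,
\[
\frac1{z+\lfloor v\rfloor}=\frac1{z+v}+\frac{\{v\}}{(z+v)^2}+O\bigl((z+v)^{-3}\bigr).
\]
The function $\{v\}-\frac12$ has a bounded antiderivative. Integrating therefore gives
\[
1=\ln\frac Rw+\frac12\Bigl(\frac1w-\frac1R\Bigr)+O(w^{-2}).
\]
Since $\ln(R/w)=1-\kappa/(ew)+O(w^{-2})$, it follows that $\kappa\to(e-1)/2$.

Finally, let $\alpha=0$, so that $w=z\ge1$. By convexity of $1/v$,
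\[
1=\sum_{j=0}^{k-1}\frac1{z+j}\le\ln\frac{R-1/2}{z-1/2}.
\]
Thus $\kappa\le(e-1)/2$ for every $k$. Here $\gamma=1/(e-1)$, so $\sigma_0=1/2$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{apx:lower}

\begin{IEEEproof}
We prove both parts together. Put $\varphi(v)=v$ for part 1, and $\varphi(v)=\lfloor v\rfloor$ for part 2. Let
\[
z=G(k)-k,\qquad \ell=k-\varphi(G(n))>0 .
\]
Suppose the conclusion fails. Then $z<\gamma\ell$ in part 1, and $z<z_\ell$ in part 2. Raising $G(k)$ preserves the hypothesis, so we may also assume $z>0$. In both parts,
\[
\int_{\alpha z/b}^{\ell}\frac{dv}{z+\varphi(v)}>1 .
\]
In part 1 this holds because the integral is $\ln(b(z+\ell)/z)$. In part 2 it follows from the definition of $z_\ell$. Choose $\delta>0$ and $\ell'<\ell$ such that
\begin{equation}\label{eq:slack}
\int_{(\alpha z+\delta)/b}^{\ell'}\frac{dv}{z+\varphi(v)}>1 .
\end{equation}
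Let $\eta=k-G(n)-\varphi(\ell')$. In part 1, $\eta=\ell-\ell'>0$. In part 2, $\eta\ge q+1-G(n)>0$. Put $L=b+b\ell/\eta$, and choose $\varepsilon\in(0,1)$ with $2\varepsilon\max G\le\delta/2$.

\emph{Step 1: the workload.} The load equals $n$ except for spikes. In a \emph{spike at $s$}, it rises to $k$ and returns to $n$ by unit jumps within $(s-\varepsilon,s+\varepsilon)$, with $a(s)=k$. Fix a large $T$, and put the first spike at $\varepsilon$.

Suppose the latest spike is at $s$, with $s+L+4<T$. Let $x^0$ be the algorithm's schedule if no further spike occurs. For $0\le u\le L$, define
\[
Y(u)=\min\Bigl\{k,\min_{t\in[s,s+u]}x^0(t)\Bigr\},\qquad y(u)=\E\,Y(u).
\]
We will select $u\in[0,L]$ and put the next spike at $s'=s+u+\alpha+2\varepsilon$. That spike is not visible by time $s+u$. Hence the actual schedule agrees with $x^0$ up to $s+u$, for every outcome of the random choices.

\emph{Step 2: cost and budget in $(s,s']$.} A level $i\le Y(u)$ is on throughout $[s,s+u]$. Afterwards it stays on or restarts by time $s'$, which costs at least $\alpha$ more. A level $i$ with $Y(u)<i\le k$ pays for energy until it is first switched off, and must restart by time $s'$. Summing over levels, the expected cost in $(s,s']$ is at least
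\[
\int_0^uy+\alpha k+b\,(k-y(u)).
\]

Let $g(v)=G(k)$ for $v\le b$, and $g(v)=G(n)$ for $v>b$. We have $N=k$ on $[s,s+\min(u,b)]$ and on $[s'-\alpha,s']$. If $u>b$, we also have $N=n$ on $[s+b+\varepsilon,s+u+\varepsilon]$. The rest of $(s,s']$ has length $2\varepsilon$. Therefore
\[
\int_s^{s'}G(N)\le\alpha G(k)+\int_0^ug+\frac\delta2 .
\]
Both estimates hold whatever spikes come later. The expected cost thus exceeds the budget by at least $D(u)-\delta/2$, where
\[
D(u)=b\,(k-y(u))-\alpha z-\int_0^u(g-y).
\]

\emph{Step 3: some $u\in[0,L]$ has $D(u)\ge\delta$.} Suppose not, and define
\[
V(u)=\frac1b\Bigl(\alpha z+\delta+\int_0^u(g-y)\Bigr).
\]
Then $0\le k-y(u)\le V(u)$ on $[0,L]$. In part 2, $y(u)$ is an integer. So in both parts $k-y(u)\le\varphi(V(u))$.

Almost everywhere on $[0,b]$,
\[
0<bV'=z+k-y\le z+\varphi(V).
\]
Hence $\int_{V(0)}^{V(b)}dv/(z+\varphi(v))\le1$, and \eqref{eq:slack} gives $V(b)<\ell'$. After time $b$, as long as $V\le\ell'$,
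\[
bV'=G(n)-y\le G(n)-k+\varphi(\ell')=-\eta .
\]
So $V$ stays below $\ell'$, and $V(L)\le V(b)-\ell<0$. This is a contradiction.

\emph{Step 4: repetition.} Select such a $u$ and repeat. The selection depends only on expectations, so the workload is independent of the random choices. Each round lasts at most $L+3$ and exceeds its budget by at least $\delta/2$. The time outside the rounds is at most $L+5$, so its budget is bounded independently of $T$. For large $T$, the total excess is greater than $K$, contrary to the hypothesis.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{apx:det}

Call an application of the first rule of \textbf{B1} a \emph{reset}. A \emph{phase} runs from one reset to the next, and the last phase is infinite. The rules maintain $y\ge h$, so resets occur only at upward jumps of $h$. There are therefore finitely many phases.

Suppose a reset at time $t_0$ sets $y=k$. Then $t_0$ is the left endpoint of a component of $\{h\ge k\}$, so $a(t_0+\alpha)\ge k$. Consequently,
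\begin{equation}\label{eq:plateau}
h(t)\ge k\quad\text{for }t\in[t_0,t_0+\alpha].
\end{equation}
We first prove two lemmas about a single phase.

\begin{lem}\label{lem:clock}
In each phase, the set $W$ of times at which $y>h$ has length at most $b$.
\end{lem}
\begin{IEEEproof}
Let $k$ be the reference height of the phase. The second rule maintains $k-y\le V$. At a time in $W$, that rule has stopped with $y>h$, so $V<k-y+1\le k$. Thus $\lfloor V\rfloor=k-y$, and
\[
bV'=R_k-y=z_k+\lfloor V\rfloor .
\]
Outside $W$, the credit is constant. It starts at $\alpha z_k/b$ and never exceeds $k$. By \eqref{eq:z},
\[
|W|\le b\int_{\alpha z_k/b}^k\frac{dv}{z_k+\lfloor v\rfloor}=b .
\]
\end{IEEEproof}

In particular, $y$ eventually returns to zero, since $h=0$ from time $T$ on.

\begin{lem}\label{lem:phase}
If $y$ is decreased $j$ times in a phase $[t_0,t_1)$, then
\[
\int_{t_0}^{t_1}y+bj\le\int_{t_0}^{t_1}R_{N(t)}\,dt .
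\]
\end{lem}
\begin{IEEEproof}
Let $k$ be the reference height. Throughout the phase, $h\le y\le k$. By \eqref{eq:plateau}, $y=h=k\le N$ on the part of the phase in $[t_0,t_0+\alpha]$. If $t_1\le t_0+\alpha$, then $j=0$, and the claim follows from $R_N\ge R_k\ge k$.

Otherwise, let $I=[t_0+\alpha,t_1)$. The set $W$ of Lemma~\ref{lem:clock} lies in $I$. Put $Z=I\setminus W$, so that $y=h$ on $Z$. The final credit is at least $j$, which gives
\[
bj\le\alpha z_k+\int_W(R_k-y).
\]
It follows that
\begin{equation}\label{eq:spent}
\int_{t_0}^{t_1}y+bj\le\alpha R_k+R_k|W|+\int_Zh .
\end{equation}
The budget on $[t_0,t_0+\alpha]$ covers the term $\alpha R_k$. For the other terms, we claim that for each $1\le i\le k$,
\begin{equation}\label{eq:claim}
|I\cap\{N\ge i\}|\ge|W|+|Z\cap\{h\ge i\}| .
\end{equation}
Since $N\ge h$, the set $Z\cap\{h\ge i\}$ lies in $I\cap\{N\ge i\}$. It suffices to find another subset, disjoint from it, of length at least $|W|$.

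Case 1: $N\ge i$ on all of $I$. Then $W$ itself is such a subset.

Case 2: there is a first time $t\in I$ with $N(t)<i$. Then $h<i$ on $[t-b,t]$. Since $h(t_0+\alpha)=k\ge i$, we have $t-b>t_0+\alpha$. So $[t-b,t)$ lies in $I\cap\{N\ge i\}$ and avoids $\{h\ge i\}$. Its length is $b\ge|W|$, by Lemma~\ref{lem:clock}.

This proves \eqref{eq:claim}. Multiply it by $R_i-R_{i-1}\ge1$, and sum over $i\le k$. Since $h\le k$ in the phase, we obtain
\[
\int_IR_{N(t)}\,dt\ge R_k|W|+\int_Zh .
\]
Together with \eqref{eq:spent}, this proves the lemma.
\end{IEEEproof}

We can now prove Theorem~\ref{thm:det}.

\begin{IEEEproof}
For $s\in[t-\alpha,t]$ we have $y(s)\ge h(s)\ge a(t)$. Hence $x(t)\ge a(t)$.

Each component $[s,s')$ of $\{y\ge i\}$ begins at a reset, so $s'>s+\alpha$ by \eqref{eq:plateau}. It produces the component $[s+\alpha,s')$ of $\{x\ge i\}$, which costs
\[
(s'-s-\alpha)+1=(s'-s)+b .
\]
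Over all levels, the components correspond one-to-one to the unit decreases of $y$. If there are $J$ decreases in total, then $\cost(x)=\int y+bJ$. Summing Lemma~\ref{lem:phase} over the phases gives $\cost(x)\le\int R_{N(t)}\,dt$. By \eqref{eq:levels}, this is \eqref{eq:main}.

For every $k\ge0$, we have $R_k\le(2-\alpha)k$ and $R_k\le c_\alpha k+\sigma_\alpha\mathbf 1[k\ge1]$. Substituting $k=N(t)$ and integrating gives \eqref{eq:main2}.

For the converse, fix $k$ and put $G(j)=w_1+\dots+w_j$. On workloads with peak at most $k$, the part of the integral \eqref{eq:levels} outside $[0,T]$ is at most $G(k)$. Part 2 of Proposition~\ref{prop:lower}, with $n=q=0$, therefore gives $G(k)\ge R_k$. The last assertion follows from \eqref{eq:levels}.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:range}}\label{apx:range}

\begin{IEEEproof}
Suppose $a\ge n$ on $[0,T)$. Then $N\ge n$ on $[-\alpha,T+b)$, and $N=0$ elsewhere. This interval has length $T+1$, which is the cost of one permanent server. Applying Theorem~\ref{thm:det} to $(a-q)^+$ gives
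\begin{equation}\label{eq:reserve}
\cost(\mathbf{B1}(q))\le\int_{-\alpha}^{T+b}\bigl(q+R_{(N(t)-q)^+}\bigr)\,dt .
\end{equation}

\emph{Part 1.} For $k\ge n$, we have
\[
n+R_{k-n}\le c_\alpha k+\sigma_\alpha-n\gamma .
\]
By Lemma~\ref{lem:R}, $\sigma_\alpha\le(e-1)\gamma<2\gamma$. For $\alpha=0$, also $\sigma_0=1/2<\gamma$. Both upper bounds now follow from \eqref{eq:reserve} with $q=n$.

Conversely, suppose an algorithm is $c$-competitive on the workloads with $a\ge n$. Apply part 1 of Proposition~\ref{prop:lower} with $G(j)=cj$ and large $k$. It gives $ck\ge k+\gamma(k-cn)$. Letting $k\to\infty$ yields $c\ge c_\alpha$.

\emph{Part 2.} The upper bound follows from \eqref{eq:reserve}. Suppose a deterministic algorithm is $c$-competitive on the range $[n,m]$. Constant workloads show that $c\ge1$. Put $q=\min\{\lfloor cn\rfloor,m\}$, so that $n\le q\le m$.

For $n\le k\le q$, we have $q/k\le c$. For $q<k\le m$, part 2 of Proposition~\ref{prop:lower} with $G(j)=cj$ gives $ck\ge q+R_{k-q}$. So $c$ is at least \eqref{eq:range}.

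For the range $[0,m]$, the same proposition with $n=0$ and $k=1$ gives $c\ge R_1=2-\alpha$. Algorithm \textbf{B1} attains this ratio.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:growth}}\label{apx:growth}

Write $S=\int a$ for the total busy time. We first bound the two modes of \textbf{B2}. The first lemma is the calculation behind \textbf{A3} in \cite{luchen}, with busy time kept separate.

\begin{lem}\label{lem:timer}
The second mode is feasible, and its expected cost is at most $S+c_\alpha(\OPT-S)$.
\end{lem}
\begin{IEEEproof}
Feasibility is immediate. Consider a gap of length $g$ at some level. If $g\le\alpha$, the server stays on and pays $g$. If $g=u+\alpha$ with $0<u\le b$, its expected cost is
\[
f(u)=\E\bigl[(\theta+1)\mathbf 1[\theta<u]\bigr]+(u+\alpha)\Pr(\theta\ge u).
\]
Here $f(0^+)=\alpha+b\alpha/(e-b)=c_\alpha\alpha$, and
\[
f'(u)=\frac{e^{u/b}}{e-b}+\frac{e-e^{u/b}}{e-b}=c_\alpha .
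\]
So $f(u)=c_\alpha g$. In particular, $1+\E\theta=f(b)=c_\alpha$.

A gap longer than one costs $1+\E\theta=c_\alpha$ in expectation. The first start and the final idle period together cost at most the same. Comparing with \eqref{eq:Ci} and summing over levels proves the lemma.
\end{IEEEproof}

\begin{lem}\label{lem:envelope}
Under $\rho$-bounded growth, the first mode is feasible, and its expected cost is at most $(S+a(0))/\rho$.
\end{lem}
\begin{IEEEproof}
The growth bound gives $a\le\mu/\rho$. Since $a$ is an integer, $\lfloor\mu/\rho+\omega\rfloor\ge a$. The rounded schedule has mean $\mu/\rho$, and it can only jump together with $\mu$ and in the same direction. Its expected cost is therefore $\cost(\mu)/\rho$.

Consider a component $[s,s')$ of $\{a\ge i\}$. If $s>0$, it contributes the interval $[s+1,s')$ to $\{\mu\ge i\}$, or nothing if $s'\le s+1$. The resulting cost, including the start, is at most $s'-s$. If $s=0$, it contributes $[0,s')$, at cost $s'+1$. The latter case occurs for exactly $a(0)$ levels. Hence $\cost(\mu)\le S+a(0)$.
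\end{IEEEproof}

We can now prove Theorem~\ref{thm:growth}.

\begin{IEEEproof}
\emph{Algorithm B2.} The choice of $p$ gives
\[
(1-p)c_\alpha=1-p+\frac p\rho=c_{\alpha,\rho},\qquad\frac p\rho\le1 .
\]
By Lemmas~\ref{lem:timer} and~\ref{lem:envelope}, the expected cost is at most
\begin{multline*}
\Bigl(1-p+\frac p\rho\Bigr)S+(1-p)c_\alpha(\OPT-S)+\frac p\rho\,a(0)\\
\le c_{\alpha,\rho}\OPT+a(0).
\end{multline*}

\emph{Algorithm B3.} The mean $X(t)$ is determined by the workload up to time $t+\alpha$. It is bounded and right-continuous, and $X\ge a$. Let $U(X)$ denote its total upward variation. By convexity,
\[
\int X+U(X)\le\E\,\cost(\mathbf{B2}).
\]
The schedule $x$ of \textbf{B3} satisfies $|x-X|<1$. Since $x$ and $a$ are integers, $x\ge a$. Also $\int_0^Tx\le\int X+T$.

Level $i$ of $x$ is switched on only when $X\ge i$. It is switched off only when $X\le i-1$, and $X=0$ before time $0$. So each start of level $i$ requires a separate upward crossing of $[i-1,i]$ by $X$. Summing over these strips gives $U(x)\le U(X)$. In particular, $x$ has finitely many jumps, and
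\[
\cost(\mathbf{B3})\le\E\,\cost(\mathbf{B2})+T .
\]

\emph{Lower bound.} Suppose an algorithm is $c$-competitive on the class. Take integers $1\le n<k$ with $r=n/k\ge\rho$. Every workload with values in $[n,k]$ has $\rho$-bounded growth.

If $cn\ge k$, then $c\ge1/r\ge c_{\alpha,r}$. Otherwise, part 1 of Proposition~\ref{prop:lower} with $G(j)=cj$ gives $ck\ge k+\gamma(k-cn)$. This rearranges to
\[
c\ge\frac{1+\gamma}{1+\gamma r}=\frac{e}{e-b+br}=c_{\alpha,r}.
\]
Taking $n=\lceil\rho k\rceil$ and letting $k\to\infty$ gives $c\ge c_{\alpha,\rho}$.
\end{IEEEproof}

\end{document}
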